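# Minimax Variance-Dependent Regret for Non-stationary Linear Bandits with Convex Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much low noise helps in non-stationary linear bandits with convex arm sets. Let $d$ be the dimension, $K$ the horizon, $B_K\ge1$ the total variation budget and $V_K$ the total variance. Existing dynamic regret bounds are at least of order $\sqrt{B_KK}$, even without noise. This is the cost of checking whether a discarded arm has improved, and for multi-armed bandits it is unavoidable. We show that it disappears on convex arm sets. If the variances are revealed or the noise is symmetric, the minimax regret is
$$\tilde\Theta\big(\min\{K,\ dB_K+d^{2/3}(B_KV_KK)^{1/3}\}\big).$$
In particular, one exact reward per round suffices to track the best arm with regret $\tilde O(dB_K)$, without knowledge of $B_K$. For general noise with hidden variances, the minimax rate has exactly one more term, $\sqrt{dK}\,(B_K\min\{B_K,V_K\})^{1/4}$. Observing the variance can therefore be worth a power of $K$, whereas in the stationary problem it does not change the minimax rate. Randomization is also necessary: every deterministic algorithm suffers $\Omega(\min\{K,\sqrt{dB_KK}\})$ without noise. Our upper bounds allow both the arm sets and the drift to be chosen adaptively.

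## 1 Introduction

In a non-stationary linear bandit, a learner picks an arm $a_k$ from a set $\mathcal D_k\subset\mathbb R^d$ in each of $K$ rounds and observes a noisy value of $\langle\theta_k,a_k\rangle$. The vector $\theta_k$ drifts, and the learner is judged by its *dynamic regret* against the best arm of each round. The drift is limited by a *total variation budget* $B_K\ge\sum_k\|\theta_{k+1}-\theta_k\|_2$. At a constant noise level, regret of order $d^{2/3}B_K^{1/3}K^{2/3}$ is unavoidable (Cheung et al., 2019).

Wang et al. (2024) asked how much can be saved when the *total variance* $V_K$ of the noise is small. Their bounds improve as $V_K$ decreases, but they stop at $B_K^{1/3}K^{2/3}$. They left open the gap to the lower bound of Wei et al. (2016), which has order
$$(B_KV_KK)^{1/3}+\sqrt{B_KK}.$$
The second term is a monitoring cost. An inferior arm can become optimal while nobody plays it, so the learner must keep revisiting it, and each visit costs constant regret. For multi-armed bandits both terms are tight (Zhang, 2026).

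Many linear bandit problems have convex arm sets. A learner that splits a budget or a stream of traffic can give an inferior option a tiny share, at a tiny cost. It is not clear that this helps. The learner sees only the aggregate reward, so a slight drift in the value of the main option can bury the signal. The environment can also concentrate its drift and noise in the rounds that follow a change, and it can alter the arm set in every round. This leads to the following question.

> *On a convex arm set, what does a bandit learner still have to pay for drift once the noise is small?*

We answer it up to logarithmic factors in all four parameters. Our contributions are as follows, with all rates capped at $K$.

- **Known variance.** We propose the algorithm Cascade and prove the regret bound $\tilde O(dB_K+d^{2/3}(B_KV_KK)^{1/3})$, which has no monitoring term. Without noise the bound is $\tilde O(dB_K)$ and requires no tuning. Up to logarithms, bandit feedback then costs only a factor $d$ more than seeing the whole vector $\theta_k$ after each round.
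- **Unknown variance.** The same bound holds if the noise is symmetric. For general noise we obtain the additional term $\sqrt{dK}\,(B_K\min\{B_K,V_K\})^{1/4}$.
- **Lower bounds.** Each of these terms is necessary. For fixed $d$ and $B_K=V_K=1$, the minimax regret is $\tilde\Theta(K^{1/3})$ with known variance and $\tilde\Theta(K^{1/2})$ with unknown variance. Deterministic algorithms suffer $\Omega(\sqrt{dB_KK})$ even without noise. This covers the usual optimistic algorithms with restarts, sliding windows or discounting.
- **Non-convex arm sets.** If the arm sets are convex only up to a granularity $\eta$, the upper bounds gain the term $\sqrt{d\eta B_KK}$, whose dependence on $\eta$, $B_K$ and $K$ is optimal. The endpoint $\eta=2$ covers arbitrary arm sets and closes the gap left by Wang et al. (2024).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $\otimes$ for the Kronecker product. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\log(K/\delta)$, where $\delta$ is the failure probability.

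| Result | Arm sets | Variance | Regret, up to logarithms |
|---|---|---|---|
| Wei and Luo (2021) | fixed | not used | $dB_K^{1/3}K^{2/3}$ |
| Hu et al. (2026) | arbitrary | not used | $d^{5/6}B_K^{1/3}K^{2/3}+d\sqrt K$ |
| Wang et al. (2024) | arbitrary | known | $d^{7/8}(B_KV_K)^{1/4}K^{1/2}+d^{5/6}B_K^{1/3}K^{2/3}$ |
| Wang et al. (2024) | arbitrary | unknown | $d^{4/5}B_K^{1/5}(V_KK)^{2/5}+d^{2/3}B_K^{1/3}K^{2/3}$ |
| Zhang (2026), tight | $d$-armed | unknown | $(dB_KV_KK)^{1/3}+\sqrt{dB_KK}$ |
| **Ours, tight** | convex | no noise | $dB_K$ |
| **Ours, tight** | convex | known, or symmetric noise | $dB_K+d^{2/3}(B_KV_KK)^{1/3}$ |
| **Ours, tight** | convex | unknown | previous row $+\sqrt{dK}(B_K\min\{B_K,V_K\})^{1/4}$ |

Table 1: Dynamic regret for $B_K\ge1$. In Zhang (2026), $V_K$ bounds the sum over rounds of the largest variance of an arm.

## 2 Related Work

### 2.1 Non-stationary (Linear) Bandits

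Besbes et al. (2014) studied multi-armed bandits under a variation budget. For linear bandits, optimism combined with forgetting gives regret of order $B_K^{1/4}K^{3/4}$ (Cheung et al., 2019; Russac et al., 2019; Zhao et al., 2020). The order $B_K^{1/3}K^{2/3}$ is attained by Wei and Luo (2021) for a fixed arm set and by Hu et al. (2026) for changing ones.

The closest works are Wei et al. (2016), Wang et al. (2024) and Zhang (2026), which use both budgets. Zhang (2026) also lowers the monitoring cost when $B_K<1$, by deleting arms that can never become optimal. We take $B_K\ge1$, where the best arm can change by a constant margin. Bubeck et al. (2019) bound the regret of adversarial linear bandits by the path length of the losses, but against a fixed arm. We know of no earlier bound for linear bandits that competes with the best arm of each round and depends only logarithmically on $K$ at a fixed variation budget.

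### 2.2 Linear Bandits with Heteroscedastic Noises

This model goes back to Kirschner and Krause (2018). In the stationary case, regret $\tilde O(d\sqrt{V_K}+d)$ is attainable with known variances (Zhou and Gu, 2022) and also with unknown ones (Zhao et al., 2023). Jia et al. (2024) study the value of variance information for general function classes, in terms of the eluder dimension.

Our algorithm borrows several ideas.

- Its elimination layers follow Chu et al. (2011). From the SAVE algorithm of Zhao et al. (2023) we take the scaling of all samples to a common uncertainty and the use of residuals in place of variances.
- Random two-sided perturbations with a subtracted baseline appear in Hazan and Kale (2011), Rakhlin and Sridharan (2013) and Bubeck et al. (2019). Krishnamurthy et al. (2018) use randomization to cancel a confounding term.
- Running learners on several time scales is standard for adaptive regret (Hazan and Seshadhri, 2009; Daniely et al., 2015).
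- Zhang et al. (2023) and Jacobsen et al. (2025) represent a drifting vector by a fixed one through features of time. Our features are the dyadic ones of Dwork et al. (2010).

The new component is a hierarchy of probe sizes, in which failures of small probes trigger fresh larger ones and the environment's budgets pay for the escalation.

## 3 Problem Setting

Let $d,K\ge2$. In round $k\in[K]$, the environment chooses a nonempty compact subset $\mathcal D_k$ of the unit ball and a vector $\theta_k$ with $\|\theta_k\|\le1$. Both may depend on the whole past. The learner sees $\mathcal D_k$, chooses $a_k\in\mathcal D_k$ using fresh randomness, and observes $r_k=\langle\theta_k,a_k\rangle+\epsilon_k$.

Let $\mathcal F_k$ contain everything up to and including the choice of $(\mathcal D_k,\theta_k)$. Let $\mathcal G_k$ contain in addition the learner's randomness in round $k$. We assume
$$|\epsilon_k|\le1,\qquad\mathbb E[\epsilon_k\mid\mathcal G_k]=0,\qquad\mathbb E[\epsilon_k^2\mid\mathcal G_k]=\sigma_k^2 .$$
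As in Wang et al. (2024), the noise law may depend on the chosen arm and on the past. With *known variance*, $\sigma_k$ is revealed together with $r_k$. With *unknown variance*, it is not. The noise is *symmetric* if $\epsilon_k$ and $-\epsilon_k$ have the same law given $\mathcal G_k$.

Write $B[k_0,k]=\sum_{t=k_0}^{k-1}\|\theta_{t+1}-\theta_t\|$. We assume that almost surely
$$B[1,K]\le B_K,\qquad\sum_{k=1}^K\sigma_k^2\le V_K,$$
where $1\le B_K\le K$ and $0\le V_K\le K$. The dynamic regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}_k(a_k),\qquad\mathrm{gap}_k(a)=\max_{a'\in\mathcal D_k}\langle\theta_k,a'-a\rangle .$$

The arm sets have *granularity* $\eta\in[0,2]$ if every $b\in\mathrm{conv}(\mathcal D_k)$ is the mean of a distribution on $\mathcal D_k$ supported within distance $\eta$ of $b$. This is a variant of the inner radius of Starr (1969). A draw from that distribution is called a *rounding* of $b$. Every arm set has granularity $2$. Convex sets have granularity $0$, and for them the rounding of $b$ is $b$ itself.

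## 4 Non-stationary Linear Contextual Bandit with Known Variance

Cascade tests a direction by moving slightly away from its preferred arm, to one of two sides chosen by a coin flip. The vector $\theta_k$ is fixed before the flip. Drift can therefore make the measurements noisy, but it cannot steadily imitate a different answer. The algorithm keeps a separate estimator for each probe size. An estimator with large residuals is restarted, and every second restart at one size also restarts the next larger size. Probes thus grow until they can be read.

**Parameters.** The inputs are an integer window $w\in[d,K]$, a threshold $\tau\ge\max\{\eta,1/K\}$ and $\delta\in(0,1)$. For a large absolute constant $C_0$, set
$$\iota=C_0\log(K/\delta),\quad\rho=\iota^{-2}\sqrt{d/w},\quad\tau_\ell=2^\ell\tau,\quad\beta_\ell=\iota^2\rho\,\tau_\ell,\quad\Delta_\ell=\rho\beta_\ell .$$
Let $L\ge0$ be the least integer with $\Delta_L\ge1/2$. Let $m=\lceil\log_2K\rceil+1$. Each $k\in[K]$ lies in exactly $m$ of the dyadic subintervals $J$ of $[2^{m-1}]$, so $z_k=m^{-1/2}(\mathbf 1\{k\in J\})_J$ is a unit vector.

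**Units.** There is one *unit* $(j,\ell)$ for each pair $0\le\ell\le j\le L$. The *layer* $j$ sets its target accuracy $\Delta_j$, and $\ell$ sets the size of its probes. A restart erases the unit's data. The periods between its restarts are its *epochs*, the first of which starts in round $1$.

A ridge regression on data $(f_t,y_t)$ minimizes $\|\Theta\|^2+\sum_t(y_t-\langle\Theta,f_t\rangle)^2$. We call the minimum value its *loss* and $I+\sum_tf_tf_t^\top$ its *covariance*. Each unit runs two ridge regressions, with the feature maps
$$\phi_k(a)=\Big(\frac a{\tau_\ell},\ a\otimes z_k\Big),\qquad\psi_k(a)=\frac1{\beta_\ell}\Big(4a,\ \frac{\Delta_j}4\,a\otimes z_k\Big).$$

- The *baseline regression* predicts rewards. It uses $\phi_k$ and has covariance $\Lambda$ and minimizer $\hat\Phi$.
- The *contrast regression* predicts differences between arms. It uses $\psi_k$ and has covariance $\Sigma$ and minimizer $\hat\Theta$.

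In round $k$ these symbols refer to the values at the start of the round. Define $\hat\mu_k,\hat\theta_k\in\mathbb R^d$ by $\langle\hat\mu_k,a\rangle=\langle\hat\Phi,\phi_k(a)\rangle$ and $\langle\hat\theta_k,a\rangle=\langle\hat\Theta,\psi_k(a)\rangle$. In each round, layer $j$ receives a set $\mathcal A_j$. The unit $(j,\ell)$ is *confident* in that round if
$$\beta_\ell\|\psi_k(a-a')\|_{\Sigma^{-1}}\le\Delta_j\qquad\text{for all }a,a'\in\mathcal A_j.\tag{4.1}$$

---

**Algorithm 1: Cascade**

Start all units with no data and place them in a queue. For $k=1,\dots,K$:

1. **Eliminate.** Set $\mathcal A_L=\mathrm{conv}(\mathcal D_k)$. For $j=L,\dots,0$ do the following. If no unit of layer $j$ is confident, set $\mathcal A_{j-1}=\mathcal A_j$. Otherwise *select* the confident unit of layer $j$ whose current epoch started last, and with its estimate set
$$\mathcal A_{j-1}=\Big\{a\in\mathcal A_j:\ \max_{a'\in\mathcal A_j}\langle\hat\theta_k,a'-a\rangle\le\Delta_j\Big\}.$$
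2. Pick $x_k\in\mathcal A_{-1}$. If every unit is confident, play a rounding $a_k$ of $b_k=x_k$ and go to step 6.
3. **Serve** the first unit $(j,\ell)$ in the queue that is not confident, and move it to the back. Steps 3–5 refer to this unit. Take $a^+,a^-\in\mathcal A_j$ violating (4.1), and set
$$\alpha_k=\frac{\rho}{\|\psi_k(a^+-a^-)\|_{\Sigma^{-1}}},\qquad b^\pm=x_k+\alpha_k(a^\pm-x_k),\qquad v_k=\frac{b^+-b^-}2 .$$
4. **Calibrate or probe.** If some $b\in\{b^+,b^-\}$ has $\|\phi_k(b)\|_{\Lambda^{-1}}>6$, play a rounding $a_k$ of $b_k=b$. This is a *calibration*. Otherwise draw a uniform sign $s_k$, play a rounding $a_k$ of $b_k=b^{s_k}$, and add $(\psi_k(v_k),y_k)$ to the contrast regression, where
$$y_k=s_k\big(r_k-\langle\hat\mu_k,a_k-s_kv_k\rangle\big).$$
This is a *probe*. In both cases, add $(\phi_k(a_k),r_k)$ to the baseline regression.
5. **Test.** The unit raises an *alarm* if, after this update,
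   - (a) its baseline loss exceeds $3\tau_\ell^2$, or
   - (b) its contrast loss exceeds $\iota^2\tau_\ell^2/4$, or
   - (c) the sum of $\sigma_t^2$ over the probes of its epoch exceeds $\tau_\ell^2$.
6. **Restart.** For each $j$ and for $\ell=0,\dots,j$ in this order, restart $(j,\ell)$ if
   - it raised an alarm in this round, or
   - $\ell=0$ and $w$ divides $k$, or
   - $\ell\ge1$, the unit $(j,\ell-1)$ has just been restarted, and its total number of restarts is now even.

---

All remaining choices follow a fixed measurable rule. Since $a^\pm$ violate (4.1),
$$\alpha_k\le\Delta_\ell/\Delta_j\le1,\qquad\|v_k\|\le\alpha_k,\qquad\|\psi_k(v_k)\|_{\Sigma^{-1}}=\rho/2.\tag{4.2}$$
In particular, $b^\pm\in\mathrm{conv}(\mathcal D_k)$.

The first key lemma says that a unit tolerates drift comparable to its target accuracy, however small its probes are.

**Lemma 4.1.** With probability at least $1-\delta/4$, the following holds for all units $(j,\ell)$ and rounds $k$. If the unit's current epoch started in round $k_0$ and $B[k_0,k]\le\Delta_j/(16m)$, then
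$$|\langle\hat\theta_k-\theta_k,a\rangle|\le\beta_\ell\|\psi_k(a)\|_{\Sigma^{-1}}\qquad\text{for all }a\in\mathbb R^d.$$

*Proof.* See Appendix A. ∎

The second key lemma shows that the two budgets pay for the restarts. Put
$$\Gamma=wB_K+\frac{d\tau K}w+\frac{dV_K}\tau .$$

**Lemma 4.2.** (i) A unit is served at most $N=\iota^5w$ times in each epoch. (ii) With probability at least $1-\delta/2$, the number $n_{j,\ell}$ of epochs of every unit $(j,\ell)$ satisfies $w\Delta_\ell\,n_{j,\ell}=\tilde O(\Gamma)$.

*Proof.* See Appendix B. ∎

**Theorem 4.3.** With known variance, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(wB_K+\frac{d\tau K}w+\frac{dV_K}\tau\Big).$$

*Proof.* See Appendix C. ∎

**Remark 4.4.** An algorithm that restarts from scratch every $w$ rounds pays about $dK/w$ for relearning. In Theorem 4.3 this cost is multiplied by $\tau$, which can be as small as $1/K$ on convex arm sets.

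To tune the algorithm, take a number $\bar\eta\ge\eta$ and set
$$w=\Big\lceil\max\Big\{d,\ \Big(\frac{d^2V_KK}{B_K^2}\Big)^{1/3},\ \sqrt{\frac{d\bar\eta K}{B_K}}\Big\}\Big\rceil,\qquad\tau=\max\Big\{\bar\eta,\ \frac1K,\ \sqrt{\frac{V_Kw}K}\Big\}.\tag{4.3}$$
If $w>K$, the bounds below hold for any choice of arms.

**Corollary 4.5.** With known variance and $\bar\eta=\eta$ in (4.3), with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\big(dB_K+d^{2/3}(B_KV_KK)^{1/3}+\sqrt{d\eta B_KK}\big).$$

**Corollary 4.6.** Suppose the arm sets are convex and there is no noise. With $w=d$ and $\tau=1/K$, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(d+d\sum_{k=1}^{K-1}\|\theta_{k+1}-\theta_k\|\Big).$$

**Remark 4.7.** Corollary 4.6 makes no statistical assumption and uses no budget. It is a guarantee for adversarial bandit linear optimization against an adaptive adversary, with the best arm of each round as the benchmark. At $V_K=0$ and $B_K=1$, the bounds of Wang et al. (2024) have order $K^{2/3}$, while this one is polylogarithmic in $K$.

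## 5 Non-stationary Linear Contextual Bandit with Unknown Variance

Algorithm 1 uses $\sigma_k$ only in test (c). With unknown variance we delete that test. The difficulty is that small residuals do not certify a small variance. Skewed noise can cancel a probe in almost every round and restore its zero mean through a rare large value. Symmetric noise cannot do this.

**Theorem 5.1.** Run Algorithm 1 without test (c). With probability at least $1-\delta$:

1. If the noise is symmetric or $\tau\ge1$, then $\mathrm{Regret}(K)=\tilde O(\Gamma)$.
2. Otherwise, $\mathrm{Regret}(K)=\tilde O(\Gamma+wV_K/\tau^2)$.

*Proof.* See Appendix C. ∎

**Corollary 5.2.** For symmetric noise, Corollary 4.5 also holds with unknown variance. For general noise, take $\bar\eta=\max\{\eta,\min\{1,\sqrt{V_K/B_K}\}\}$ in (4.3). Then with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(dB_K+d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dK}\,\big(B_K\min\{B_K,V_K\}\big)^{1/4}+\sqrt{d\eta B_KK}\Big).$$

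## 6 Lower Bounds

All instances in this section have a fixed arm set and a sequence $\theta_1,\dots,\theta_K$ fixed in advance. The algorithm may know both budgets.

**Theorem 6.1.** For every algorithm there is an instance on the unit ball, with i.i.d. symmetric noise of known variance, such that
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\big\{K,\ dB_K+(d^2B_KV_KK/\log K)^{1/3}\big\}.$$

The second term is the familiar one from block constructions (Wei et al., 2016; Cheung et al., 2019; see also the conference version of Wang et al., 2024). We include a short proof that covers the whole range of parameters.

The next theorem shows that a monitoring cost returns if we give up variance information, randomization or convexity.

**Theorem 6.2.**

- (a) For every algorithm that does not observe the variances, there is an instance with a convex arm set such that
$$\mathbb E[\mathrm{Regret}(K)]\ge c\min\big\{K,\ \sqrt{dK}\,(B_K\min\{B_K,V_K\})^{1/4}\big\}.$$
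- (b) For every deterministic algorithm, there is a noiseless instance with a convex arm set such that $\mathrm{Regret}(K)\ge c\min\{K,\sqrt{dB_KK}\}$.
- (c) For every $\eta\in(0,2]$ and every algorithm, there is a noiseless instance of granularity $\eta$ such that $\mathbb E[\mathrm{Regret}(K)]\ge c\min\{K,d^{1/4}\sqrt{\eta B_KK}\}$. For $\eta=2$, the bound improves to $c\min\{K,\sqrt{dB_KK}\}$.

*Proof of Theorems 6.1 and 6.2.* See Appendix D. ∎

Taking $\delta=1/K$ in Corollaries 4.5 and 5.2 and using $\mathrm{Regret}(K)\le2K$ gives the minimax rates.

**Corollary 6.3.** The minimax expected regret is $\tilde\Theta(\min\{K,\mathcal R\})$, where:

- for convex arm sets with known variance or symmetric noise,
$$\mathcal R=dB_K+d^{2/3}(B_KV_KK)^{1/3};$$
- for convex arm sets with unknown variance,
$$\mathcal R=dB_K+d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dK}\,(B_K\min\{B_K,V_K\})^{1/4};$$
- for arbitrary arm sets with known or unknown variance,
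$$\mathcal R=d^{2/3}(B_KV_KK)^{1/3}+\sqrt{dB_KK}.$$

**Remark 6.4.** The last case explains why the value of variance information does not show in a worst case over all arm sets. There the monitoring cost $\sqrt{dB_KK}$ is present anyway, and it dominates the price of hidden variances.

## 7 Conclusion and Future Work

On convex arm sets, a randomized learner can monitor discarded arms at a cost governed by the drift and the noise. This gives a horizon-free bound without noise, and different minimax rates for known and unknown variances.

Several questions remain. With noise, our tuning uses $B_K$ and $V_K$. For intermediate granularity, the upper and lower bounds differ by a factor of at most $d^{1/4}$. The test (4.1) maximizes an ellipsoidal norm, as optimistic algorithms do, so we do not claim polynomial running time on general convex sets. We have also made no attempt to optimize the logarithmic factors.

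---

# Appendix

**Conventions.** Let $P=(L+1)(L+2)/2$ be the number of units, and let $\gamma=\log(4PK/\delta)$. Every use of Lemma E.3 has failure probability $e^{-\gamma}=\delta/(4PK)$. The definitions give
$$\Delta_\ell\le\beta_\ell\le\tau_\ell,\qquad\beta_\ell^2\ge K^{-3},\qquad w\Delta_0\le d\tau,\qquad\Delta_L\le\max\{1,\Delta_0\},\qquad w\Delta_L\le\Gamma .$$
They also give $L\le\log_2(\iota^2K^2)$. The constants $C$ below do not depend on $C_0$. We may therefore choose $C_0$ so that $\iota\ge40$ and $\iota$ exceeds any required constant multiple of $\gamma$.

We treat three cases together:

- **(K)** known variance;
- **(S)** unknown variance, with symmetric noise or $\tau\ge1$;
- **(U)** unknown variance otherwise, so that $\tau<1$.

## A Proof of Lemma 4.1

We prove the lemma in all three cases. In case (U) we add the hypothesis
$$\sum_{t=k_0}^{k-1}\sigma_t^2\le\tau^2.\tag{A.1}$$
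Fix a unit $(j,\ell)$ and put $U=\iota\tau_\ell$, so that $\beta_\ell=\iota\rho U$.

**Step 1: the error in a probe.** Let $u_k=a_k-b_k$ be the rounding error. Since $\|u_k\|\le\eta\le\min\{\tau_\ell,2\}$,
$$\|\phi_k(u_k)\|\le\sqrt5.\tag{A.2}$$
In a probe of this unit, $a_k=(b^++b^-)/2+s_kv_k+u_k$. Define
$$g_k=\Big\langle\theta_k-\hat\mu_k,\frac{b^++b^-}2\Big\rangle,\qquad\zeta_k=\langle\theta_k-\hat\mu_k,u_k\rangle .$$
Then
$$y_k=\langle\theta_k,v_k\rangle+\xi_k,\qquad\xi_k=s_k(g_k+\zeta_k+\epsilon_k).\tag{A.3}$$
The decision to probe, the vector $v_k$ and the number $g_k$ are $\mathcal F_k$-measurable, and $\mathbb E[\zeta_k\mid\mathcal F_k,s_k]=0$. The epoch has had no alarm before round $k$, so $\|\hat\Phi\|^2\le3\tau_\ell^2$. By (A.2),
$$|\zeta_k|\le\eta+\sqrt{15}\,\tau_\ell\le5\tau_\ell\le U/8.\tag{A.4}$$
We assume no bound on $g_k$.

**Step 2: the clipped error is nearly centered.** Let $\bar\xi_k$ be $\xi_k/U$ clipped to $[-1,1]$. Let $\omega_k=0$ in case (S), and $\omega_k=\min\{1,\sigma_k^2/U^2\}$ otherwise. We claim that
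$$\big|\mathbb E[\bar\xi_k\mid\mathcal F_k]\big|\le C\,\mathbb E[\bar\xi_k^2+\omega_k\mid\mathcal F_k].\tag{A.5}$$
Drop the index $k$, and divide $g,\zeta,\epsilon,\xi,\sigma$ by $U$. Put
$$E=\{|\epsilon|>1/8\},\qquad p=\mathbb P(E\mid\mathcal G),\qquad\nu=\mathbb E[\epsilon\mathbf 1_{E^c}\mid\mathcal G]=-\mathbb E[\epsilon\mathbf 1_E\mid\mathcal G].$$
We first check that $p+|\nu|\le128\,\mathbb E[\bar\xi^2+\omega\mid\mathcal G]$.

- In cases (K) and (U), $p\le\min\{1,64\sigma^2\}$ and $|\nu|\le\min\{1,8\sigma^2\}$.
- If $\tau\ge1$, then $|\epsilon|\le1/\iota$, so $p=\nu=0$.
- If the noise is symmetric, then $\nu=0$. With conditional probability at least $p/2$, the event $E$ occurs and $\epsilon(g+\zeta)\ge0$, which forces $|\xi|>1/8$. Hence $p\le128\,\mathbb E[\bar\xi^2\mid\mathcal G]$.

Suppose $|g|\le1/2$. The variable $\xi'=s(g+\zeta+\epsilon\mathbf 1_{E^c})$ lies in $[-1,1]$ and equals $\bar\xi$ outside $E$. Also $\mathbb E[\xi'\mid\mathcal F]=\mathbb E[s\nu\mid\mathcal F]$. So $|\mathbb E[\bar\xi\mid\mathcal F]|\le\mathbb E[|\nu|+2p\mid\mathcal F]$.

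Suppose instead $|g|>1/2$. Then $|\xi|>1/4$ outside $E$, so $|\bar\xi|\le16\bar\xi^2+\mathbf 1_E$. In both situations (A.5) follows.

**Step 3: a self-normalized bound.** Consider the epoch that starts in round $k_0$, if there is one. For the rest of this proof, index its probes by $n=1,2,\dots$. Write $f_n$ for the contrast feature of probe $n$, and $\Sigma_n$, $\hat\Theta_n$, $\mathcal L_n$ for the covariance, minimizer and loss after it. Put
$$W_n=\sum_{i\le n}\bar\xi_if_i,\qquad X_n=\big(1+\rho^{-2}\|W_n\|^2_{\Sigma_n^{-1}}\big)^{1/2},\qquad\kappa_n=\frac{W_{n-1}^\top\Sigma_{n-1}^{-1}f_n}{\rho^2X_{n-1}} .$$
The number $\kappa_n$ is determined before the sign of probe $n$ is drawn, and $|\kappa_n|\le1$ by (4.2). Since $\Sigma_n\succeq\Sigma_{n-1}$,
$$X_n^2\le X_{n-1}^2+2X_{n-1}\kappa_n\bar\xi_n+\bar\xi_n^2 .$$
Concavity of the square root and $X_{n-1}\ge1$ give $X_n\le X_{n-1}+\kappa_n\bar\xi_n+\bar\xi_n^2/2$.

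Apply Lemma E.3 with $Z=\kappa\bar\xi$ and $q=\bar\xi^2+\omega$ in the probes of this epoch, and $Z=q=0$ in all other rounds. Its hypotheses hold by (A.5). A union bound over units and over $k_0$ shows that, with probability at least $1-\delta/4$, in every epoch and for every $n$,
$$\|W_n\|_{\Sigma_n^{-1}}\le C\rho\Big(\gamma+\sum_{i\le n}(\bar\xi_i^2+\omega_i)\Big).\tag{A.6}$$

**Step 4: removing the clipping.** Work on this event, and let $k_0$ and $k$ be as in the lemma. Lemma E.2 on $[k_0,k]$ gives $M$ with $\|M\|\le\Delta_j/16$. The vector
$$\Theta=\beta_\ell\big(\theta_{k_0}/4,\ 4M/\Delta_j\big)\tag{A.7}$$
has norm at most $\beta_\ell/2$, and $\langle\Theta,\psi_t(a)\rangle=\langle\theta_t,a\rangle$ for all $t\in[k_0,k]$. So $y_n=\langle\Theta,f_n\rangle+\xi_n$ for each probe of the epoch before round $k$.

None of these probes raised an alarm, so $\mathcal L_n\le U^2/4$. Their values $\omega_n$ sum to at most $1$. This follows from test (c) in case (K), from the definition in case (S), and from (A.1) in case (U).

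We prove by induction over these probes that
$$\|\hat\Theta_n-\Theta\|_{\Sigma_n}\le\beta_\ell,\qquad\sum_{i\le n}\xi_i^2\le U^2.\tag{A.8}$$
This holds for $n=0$. Assume it for $n-1$. By Lemma E.1(a) and (4.2),
$$|\xi_n|\le|y_n-\langle\hat\Theta_{n-1},f_n\rangle|+\frac{\rho\beta_\ell}2\le\sqrt{(1+\rho^2/4)\mathcal L_n}+\frac{\rho\beta_\ell}2\le U .$$
Hence $\xi_i=U\bar\xi_i$ for all $i\le n$, and $\sum_{i\le n}\bar\xi_i^2\le2$. Now (A.6) gives
$$\Big\|\sum_{i\le n}\xi_if_i\Big\|_{\Sigma_n^{-1}}\le C\rho U(\gamma+3)\le\beta_\ell/2 .$$
Lemma E.1(c) yields the first half of (A.8). Lemma E.1(b) then yields $\sum_{i\le n}\xi_i^2\le\mathcal L_n+\beta_\ell^2\le U^2$, which completes the induction.

Finally, $\langle\hat\theta_k-\theta_k,a\rangle=\langle\hat\Theta-\Theta,\psi_k(a)\rangle$, so the lemma follows from (A.8) and the Cauchy–Schwarz inequality. The event (A.6) does not involve $\Theta$, so it does no harm that $\Theta$ is chosen in hindsight. ∎

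## B Proof of Lemma 4.2

The proof applies to all three cases.

**Part (i).** Suppose an epoch contains $n_p$ probes and $n_c$ calibrations. By (4.2), each contrast feature has a first block of squared norm at most $16K^3$ and a second block of norm at most $\rho/4$. Lemma E.1(d) gives
$$\frac{n_p\rho^2}8\le n_p\log\Big(1+\frac{\rho^2}4\Big)\le d\log(1+16K^4)+\frac{n_p\rho^2}{16}.$$
Therefore $n_p\le16\iota^4w\log(1+16K^4)$.

By (A.2), $\|\phi_k(a_k)\|_{\Lambda^{-1}}$ exceeds $3$ in a calibration and is at most $9$ in a probe. Since $\log10>2$, Lemma E.1(d) for the baseline regression gives
$$2n_c\le d\log(1+K^3)+n_c+n_p .$$
Hence $n_c+n_p\le2n_p+d\log(1+K^3)\le\iota^5w$.

**Part (ii), step 1: two concentration bounds.** In a probe of $(j,\ell)$, put
$$h_k=\langle\theta_k-\hat\mu_k,v_k\rangle,\qquad\pi_k=\langle\theta_k-\hat\mu_k,a_k\rangle=g_k+s_kh_k+\zeta_k .$$
Then
$$\mathbb E[\pi_k^2\mid\mathcal F_k]=g_k^2+h_k^2+\mathbb E[\zeta_k^2\mid\mathcal F_k]\ge\mathbb E[(g_k+\zeta_k)^2\mid\mathcal F_k].$$
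Call the probe *tame* if $|g_k|,|h_k|\le11\tau_\ell$. This is an $\mathcal F_k$-measurable condition. In a tame probe, $Z=(g_k+\zeta_k)^2/\tau_\ell^2$ and $q=\pi_k^2/\tau_\ell^2$ are at most $27^2$ by (A.4). Lemma E.3, applied for each unit and starting round, gives
$$\sum(g_t+\zeta_t)^2\le C\Big(\sum\pi_t^2+\gamma\tau_\ell^2\Big),\tag{B.1}$$
where both sums run over the tame probes in any initial part of any epoch.

Next apply Lemma E.3 for each $\ell$, with $Z=\min\{1,\epsilon_k^2/\tau_\ell^2\}$ and $q=\min\{1,\sigma_k^2/\tau_\ell^2\}$. This gives
$$\sum_{k=1}^K\min\{1,\epsilon_k^2/\tau_\ell^2\}\le C(V_K/\tau_\ell^2+\gamma).\tag{B.2}$$
These are at most $2PK$ applications, so (B.1) and (B.2) hold together with probability at least $1-\delta/2$. We work on this event.

**Step 2: every alarm uses up drift or noise.** Suppose an epoch of $(j,\ell)$ starts in round $k_0$ and contains round $k$, and that
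$$B[k_0,k]\le\frac{\Delta_\ell}{16m},\qquad\sum_{t=k_0}^k\epsilon_t^2\le\tau_\ell^2,\qquad\sum_{t=k_0}^k\sigma_t^2\le\tau_\ell^2.\tag{B.3}$$
We show that the unit raises no alarm in round $k$. Test (c) clearly does not fire.

Take $M$ from Lemma E.2, so that $\|M\|\le\Delta_\ell/16\le\tau_\ell$. The vector $\Phi=(\tau_\ell\theta_{k_0},M)$ satisfies $\langle\Phi,\phi_t(a)\rangle=\langle\theta_t,a\rangle$ for $t\in[k_0,k]$. The baseline objective at $\Phi$ is at most $3\tau_\ell^2$, so test (a) does not fire.

By Lemma E.1(b), we also have $\|\hat\Phi-\Phi\|_\Lambda\le\sqrt3\,\tau_\ell$ throughout $[k_0,k]$. In a probe, $\|\phi_t(b^\pm)\|_{\Lambda^{-1}}\le6$, and hence $|g_t|,|h_t|\le6\sqrt3\,\tau_\ell$. So all probes of the unit in $[k_0,k]$ are tame.

By Lemma E.1(a), these probes satisfy $\sum(\pi_t+\epsilon_t)^2\le(1+9^2)\cdot3\tau_\ell^2$. Thus $\sum\pi_t^2\le C\tau_\ell^2$. Then (B.1), (B.3) and (A.3) give $\sum\xi_t^2\le C\gamma\tau_\ell^2$. Since $\Delta_\ell\le\Delta_j$, the vector $\Theta$ of (A.7) has norm at most $\beta_\ell/2$. Evaluating the contrast objective at $\Theta$ bounds the contrast loss by
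$$\beta_\ell^2/4+C\gamma\tau_\ell^2\le\iota^2\tau_\ell^2/4 .$$
So test (b) does not fire either.

**Step 3: counting restarts.** Every epoch that ends with an alarm violates (B.3). The epochs of a unit are disjoint, so by (B.2) its number of alarms satisfies
$$A_{j,\ell}\le\frac{16mB_K}{\Delta_\ell}+C\Big(\frac{V_K}{\tau_\ell^2}+\gamma\Big).$$
Let $R_{j,\ell}$ be its number of restarts. Step 6 of the algorithm gives
$$R_{j,0}\le K/w+A_{j,0},\qquad R_{j,\ell}\le R_{j,\ell-1}/2+A_{j,\ell}\quad(\ell\ge1).$$
Since $\Delta_\ell=2\Delta_{\ell-1}$, it follows that
$$\Delta_\ell R_{j,\ell}\le\frac{\Delta_0K}w+\sum_{i=0}^\ell\Delta_iA_{j,i}\le\frac{\Delta_0K}w+16m(L+1)B_K+C\frac{\Delta_0V_K}{\tau^2}+C\gamma\Delta_L .$$
Multiply by $w$, and use $n_{j,\ell}\le R_{j,\ell}+1$, $w\Delta_0\le d\tau$ and $w\Delta_L\le\Gamma$. ∎

## C Proof of Theorems 4.3 and 5.1

Work on the events of Lemmas 4.1 and 4.2. Put $\Gamma'=\Gamma$ in cases (K) and (S), and $\Gamma'=\Gamma+wV_K/\tau^2$ in case (U).

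Say that layer $j$ is *correct* in round $k$ if it has a confident unit and its selected unit satisfies
$$|\langle\hat\theta_k-\theta_k,a-a'\rangle|\le\Delta_j\qquad\text{for all }a,a'\in\mathcal A_j .$$
Otherwise the layer *fails*. Let $Q_j$ be the number of rounds in which layer $j$ fails.

**Step 1: the regret of one round.** Put $\Delta_{-1}=\Delta_0/2$, and let $a_k^*$ be an optimal arm. We claim that if all layers above $j$ are correct, then $a_k^*\in\mathcal A_j$ and every point of $\mathcal A_j$ has gap at most $4\Delta_j$.

For $j=L$ this holds because $4\Delta_L\ge2$. Suppose $a_k^*\in\mathcal A_j$ and layer $j$ is correct. Then $\langle\hat\theta_k,a-a_k^*\rangle\le\Delta_j$ for all $a\in\mathcal A_j$, so $a_k^*\in\mathcal A_{j-1}$. Each $a\in\mathcal A_{j-1}$ has
$$\mathrm{gap}_k(a)\le\langle\hat\theta_k,a_k^*-a\rangle+\Delta_j\le2\Delta_j=4\Delta_{j-1}.$$
This proves the claim.

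Let $j_k$ be the highest failing layer in round $k$, or $-1$ if no layer fails. The sets are nested, so every point of $\mathcal A_j$ has gap at most $4\max\{\Delta_j,\Delta_{j_k}\}$. In particular, $\mathrm{gap}_k(x_k)\le4\Delta_{j_k}$. If $(j,\ell)$ is served, then by (4.2),
$$\mathrm{gap}_k(b_k)\le4(1-\alpha_k)\Delta_{j_k}+4\alpha_k\max\{\Delta_j,\Delta_{j_k}\}\le4\Delta_{j_k}+4\Delta_\ell .$$
Summing over rounds and using Lemma 4.2(i) gives
$$\sum_{k=1}^K\mathrm{gap}_k(b_k)\le2K\Delta_0+4\sum_{j=0}^L\Delta_jQ_j+4N\sum_{j,\ell}\Delta_\ell\,n_{j,\ell}.\tag{C.1}$$
The first term is at most $2\Gamma$. The last is $\tilde O(\Gamma)$ by Lemma 4.2(ii). It remains to bound $Q_j$.

**Step 2: a unit is confident in all but few rounds of an epoch.** Whenever a unit is neither confident nor served, it moves forward in the queue. It moves backward only when it is served. So it is served at least once in any $P$ successive rounds of those in which it is not confident. By Lemma 4.2(i), it is confident in all but at most $P(N+1)$ rounds of each epoch.

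**Step 3: counting failures.** Fix $j$. Partition $[K]$ greedily into maximal intervals $[k_0,k_1]$ with $B[k_0,k_1]\le\Delta_j/(16m)$. In case (U), require also that $\sum_{t=k_0}^{k_1-1}\sigma_t^2\le\tau^2$. Call these intervals *segments*. By maximality, their number satisfies
$$S_j\le1+\frac{16mB_K}{\Delta_j}+\frac{V_K}{\tau^2}\,\mathbf 1\{\text{case (U)}\}.$$
In case (U) we have $\Delta_j\le1$. So in all cases $w\Delta_jS_j=\tilde O(\Gamma')$.

Fix a segment $[k_0,k_1]$. For $0\le\ell\le j$, let $t_\ell$ be the first round at or after $k_0$ in which an epoch of $(j,\ell)$ starts, or $\infty$ if there is none. At most $w$ rounds of the segment precede $t_0$.

Consider a round $k\ge t_0$ of the segment, and let $\ell$ be the largest index with $t_\ell\le k$. If $(j,\ell)$ is confident in round $k$, then the epoch of the selected unit also started in $[k_0,k]$. Lemma 4.1 and (4.1) then show that layer $j$ is correct. So layer $j$ can fail in round $k$ only if $(j,\ell)$ is not confident. There are two possibilities.

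- *$\ell<j$.* Then $t_{\ell+1}>k$, and in particular $k_0>1$. Of any two consecutive restarts of $(j,\ell)$, one also restarts $(j,\ell+1)$. Hence only one epoch of $(j,\ell)$ starts in $[k_0,k]$, and $k$ belongs to the epoch that starts at $t_\ell$. By Step 2, each $\ell<j$ accounts for at most $P(N+1)$ failures in the segment.
- *$\ell=j$.* By Step 2, there are at most $P(N+1)\,n_{j,j}$ such failures over the whole horizon.

Therefore
$$Q_j\le S_j\big(w+LP(N+1)\big)+P(N+1)\,n_{j,j}.$$
With Lemma 4.2(ii), this gives $\Delta_jQ_j=\tilde O(\Gamma')$. So the right side of (C.1) is $\tilde O(\Gamma')$.

**Step 4: rounding.** The variables $\mathrm{gap}_k(a_k)$ and $\mathrm{gap}_k(b_k)$ lie in $[0,2]$ and have the same mean given $\mathcal F_k$. By Lemma E.3, with probability at least $1-\delta/4$,
$$\mathrm{Regret}(K)\le C\sum_{k=1}^K\mathrm{gap}_k(b_k)+C\gamma .$$
A union bound proves both theorems. ∎

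**Proof of Corollaries 4.5, 4.6 and 5.2.** Under (4.3), each of $d\bar\eta K/w$, $d/w$ and $d\sqrt{V_KK/w}$ is at most $wB_K$. Also $dV_K/\tau\le d\sqrt{V_KK/w}$. Hence
$$\Gamma\le5wB_K\le10\Big(dB_K+d^{2/3}(B_KV_KK)^{1/3}+\sqrt{d\bar\eta B_KK}\Big).$$
If $w>K$, the regret is at most $2K\le2wB_K$ anyway. With the value of $\bar\eta$ in Corollary 5.2, $\tau<1$ implies $\tau^2\ge V_K/B_K$, so that $wV_K/\tau^2\le wB_K$. This proves Corollaries 4.5 and 5.2.

For Corollary 4.6, we have $\Gamma=dB_K+1$. None of the concentration events involves $B_K$, which enters only as an upper bound on $\max\{1,B[1,K]\}$ in pathwise counts. It can therefore be replaced by that realized value. ∎

## D Proof of Theorems 6.1 and 6.2

We construct random instances that always satisfy the budgets. A fixed instance with at least the average regret then exists. Write $B=B_K$ and $V=V_K$.

### D.1 Proof of Theorem 6.1

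Put
$$\sigma^2=\frac V{2K\log(800K)},\qquad\Delta=\min\Big\{\frac1{20},\ \max\Big\{\frac{dB}{160K},\ \Big(\frac{d^2\sigma^2B}{160K}\Big)^{1/3}\Big\}\Big\},$$
and let $H=\lceil\frac14\max\{d,\ d^2\sigma^2/\Delta^2\}\rceil$. Split the rounds into blocks of length $H$, the last possibly shorter. Each block has an independent parameter $\theta$, drawn from $N(0,\Delta^2I/d)$ conditioned on $\|\theta\|\le20\Delta$. The noise is $N(0,\sigma^2)$ conditioned on $[-1,1]$, so the total variance is at most $V$. The variation is at most $40\Delta K/H$, which is at most $B$ by the choice of $\Delta$ and $H$.

Fix a round that is preceded by $t\le H-1$ rounds of its block. Then $t\le d/4$ or $t\le d^2\sigma^2/(4\Delta^2)$. Condition on the earlier blocks and on the learner's random seed.

First remove the conditioning of $\theta$ and of the noise in this block, extending the policy arbitrarily to any new observations. The posterior of $\theta$ after $t$ observations is Gaussian, with mean $\bar\theta$ and covariance $G$. On the orthogonal complement of the arms played so far, $G$ equals $(\Delta^2/d)I$. So $\mathrm{tr}\,G\ge(1-t/d)\Delta^2$. If $\sigma>0$, we also have
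$$\mathrm{tr}\,G\ge\frac{d^2}{\mathrm{tr}\,G^{-1}}\ge\frac{d^2}{d^2/\Delta^2+t/\sigma^2}.$$
One of these two bounds gives $\mathrm{tr}\,G\ge3\Delta^2/4$. Hence $\mathbb E\|\bar\theta\|^2=\Delta^2-\mathbb E\,\mathrm{tr}\,G\le\Delta^2/4$. Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\sqrt{2/\pi}\,\Delta$. The expected gap in this round is therefore at least
$$\mathbb E\|\theta\|-\mathbb E\|\bar\theta\|\ge0.29\,\Delta .$$

Let $E$ be the event that $\|\theta\|\le20\Delta$ and the $t$ noise variables lie in $[-1,1]$. Conditioning on $E$ recovers the actual instance, and
$$\mathbb P(E^c)\le\frac1{400}+\frac{2K}{800K}=\frac1{200}.$$
The gap lies in $[0,2\|\theta\|]$. By the Cauchy–Schwarz inequality, $E^c$ contributes at most $2\Delta/\sqrt{200}<0.15\,\Delta$ to its mean. So the expected gap given $E$ is at least $\Delta/8$. Summing over rounds gives regret at least $K\Delta/8$, which proves the theorem. ∎

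### D.2 Proof of Theorem 6.2

The outer argument is the classical trade-off between monitoring and missing a change (Garivier and Moulines, 2011; Wei et al., 2016). We add three ways of masking small probes. Each has a parameter $\lambda\in(0,1]$ and yields the bound $c\min\{K,\sqrt{\lambda dBK}\}$.

Let $n=\lfloor B\rfloor$ and $H=\lfloor K/n\rfloor$, so that $n\ge B/2$ and $nH\ge K/2$. If $\lambda dH<1$, then $\sqrt{\lambda dBK}\le2B$, and Theorem 6.1 with $V_K=0$ already gives the bound. So assume $\lambda dH\ge1$, and put $h=\min\{H,\lfloor\sqrt{\lambda dH}\rfloor\}$.

**The common construction.** Index the coordinates by $0,\dots,d-1$, and let
$$\mathcal D=\Big\{a\ge0:\ \sum_ia_i=1,\ a_0\ge\frac12\Big\},\qquad\theta^0=\frac{e_0}8,\qquad\theta^i=\theta^0+\frac{e_i}4\quad(i\ge1).$$
Take $n$ disjoint blocks of $H$ consecutive rounds, and in each block $\lfloor H/h\rfloor$ disjoint windows of $h$ consecutive rounds. A *cell* is a pair of a window and a coordinate $i\ge1$.

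Independently in each block, with probability $1/2$ no cell is active, and otherwise one uniformly random cell is active. In the window of an active cell the parameter is $\theta^i$. In all other rounds it is $\theta^0$ and there is no noise. This uses variation at most $1/2$ per block.

Fix a block, and condition on the earlier blocks and on the learner's seed. The *null run* is the sequence of arms played in the block when no cell is active. The *mass* of a cell is $\sum_ka_{k,i}$ over its window in the null run. The cell is *light* if its mass is at most $\lambda/8$. Each mask below has the following property.

> **(M)** If the active cell is light, then with probability at least $1/2$ every round of its window has gap at least $1/32$.

If at least half the cells are light, (M) makes the expected regret of the block at least $h/256$. Otherwise we use the null run, in which the gap of an arm is $\frac18\sum_{i\ge1}a_i$. The expected regret of the block is then at least
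$$\frac12\cdot\frac18\cdot\frac\lambda8\cdot\frac{(d-1)\lfloor H/h\rfloor}2\ge\frac{\lambda dH}{1024\,h}\ge\frac h{1024}.$$
The total is at least $nh/1024\ge c\min\{K,\sqrt{\lambda dBK}\}$.

It remains to define the masks. Call a round of the active window *early* if the weight actually played on coordinate $i$ in that window, including the current round, is at most $\lambda/8$. Under $\theta^i$, the arm $(e_0+e_i)/2$ has mean $3/16$, while an arm with $a_i\le1/8$ has mean at most $9/64$. So under $\theta^i$ every early round has gap at least $1/32$.

**(a) Masking by skewed noise.** There is nothing to prove if $V=0$. Otherwise take $\lambda=\min\{1,\sqrt{V/B}\}$ and the arm set $\mathcal D$. In early rounds let
$$\epsilon_k=\frac{\lambda Y_k-a_{k,i}}4,\qquad Y_k\sim\mathrm{Bernoulli}(a_{k,i}/\lambda),$$
and in all other rounds let $\epsilon_k=0$. The noise is centered and bounded by $1$. In early rounds $\sigma_k^2\le\lambda a_{k,i}$, so the total variance is at most $n\lambda^2\le V$.

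In an early round the reward is $\langle\theta^0,a_k\rangle+\lambda Y_k/4$. If the cell is light, the learner therefore follows the null run as long as $Y_k=0$. This lasts for the whole window with probability $\prod_k(1-a_{k,i}/\lambda)\ge7/8$, where the product is taken along the null run. All rounds of the window are then early, which proves (M). Finally, $\sqrt{\lambda dBK}=\sqrt{dK}\,(B\min\{B,V\})^{1/4}$.

**(b) Masking by drift.** Take $\lambda=1$, the arm set $\mathcal D$, and no noise. The learner is deterministic, so $a_k$ can be computed before round $k$. In early rounds replace $\theta^i$ by
$$\theta_k=\theta^i-\chi_ke_0,\qquad\chi_k=\frac{a_{k,i}}{4a_{k,0}}\le\frac{a_{k,i}}2 .$$
The numbers $\chi_k$ sum to at most $1/16$ in a block. So the variation per block is at most $1/2+1/8$, and $\|\theta_k\|\le1$.

In an early round the reward is exactly $\langle\theta^0,a_k\rangle\le1/8$, while $(e_0+e_i)/2$ has mean at least $3/16-1/32$. If the cell is light, the learner follows the null run throughout the window, and (M) holds. For each choice of active cells, the whole sequence $\theta_1,\dots,\theta_K$ can be computed in advance by simulating the learner.

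**(c) Masking by granularity.** Let $1/\lambda$ be an even integer. Use the arm set $\mathcal D\cap\lambda\mathbb Z^d$ and no noise. A light cell has mass $0$, so the learner follows the null run and (M) holds.

For $b\in\mathcal D$, the polytope
$$\Big\{y:\ \lfloor b_i/\lambda\rfloor\le y_i\le\lceil b_i/\lambda\rceil\text{ for all }i,\ \sum_iy_i=1/\lambda\Big\}$$
contains $b/\lambda$, lies in $\mathcal D/\lambda$, and has integer vertices. So the arm set has granularity $\min\{2,\lambda\sqrt d\}$. Choose $1/\lambda=2\lceil\sqrt d/(2\eta)\rceil$. Then $\eta/(5\sqrt d)\le\lambda\le\eta/\sqrt d$, which gives the first claim. For $\eta=2$, take $\lambda=1/2$. ∎

## E Technical Lemmas

These lemmas are standard. We include proofs for completeness.

**Lemma E.1 (ridge regression).** Let $\Sigma_n$, $\hat\Theta_n$ and $\mathcal L_n$ be the covariance, minimizer and loss for the data $(f_t,y_t)_{t\le n}$. For any vector $\Theta$, put $\xi_t=y_t-\langle\Theta,f_t\rangle$. Then:

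- (a) $\displaystyle\mathcal L_n=\sum_{t\le n}\frac{(y_t-\langle\hat\Theta_{t-1},f_t\rangle)^2}{1+\|f_t\|^2_{\Sigma_{t-1}^{-1}}}$.
- (b) $\|\Theta\|^2+\sum_{t\le n}\xi_t^2=\mathcal L_n+\|\hat\Theta_n-\Theta\|_{\Sigma_n}^2$.
- (c) $\|\hat\Theta_n-\Theta\|_{\Sigma_n}\le\|\Theta\|+\big\|\sum_{t\le n}\xi_tf_t\big\|_{\Sigma_n^{-1}}$.
- (d) If $f_t=(f_t',f_t'')$ with $f_t'\in\mathbb R^d$, then
$$\sum_{t\le n}\log\big(1+\|f_t\|^2_{\Sigma_{t-1}^{-1}}\big)\le d\log\Big(1+\sum_{t\le n}\|f_t'\|^2\Big)+\sum_{t\le n}\|f_t''\|^2 .$$

*Proof.* Part (b) expands the quadratic objective around its minimizer. By (b), $\mathcal L_n-\mathcal L_{n-1}$ is the minimum over $\Theta$ of $\|\Theta-\hat\Theta_{n-1}\|^2_{\Sigma_{n-1}}+(y_n-\langle\Theta,f_n\rangle)^2$. This minimum is the $n$-th term in (a). Part (c) follows from $\Sigma_n(\hat\Theta_n-\Theta)=\sum_t\xi_tf_t-\Theta$ and $\Sigma_n\succeq I$.

The left side of (d) equals $\log\det\Sigma_n$. By Fischer's inequality, $\det\Sigma_n$ is at most the product of the determinants of its two diagonal blocks. Bound each eigenvalue of the first block by $1+\sum_t\|f_t'\|^2$, and use $\log(1+x)\le x$ for the second. ∎

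**Lemma E.2 (dyadic features).** For $1\le k_0\le k_1\le K$ there is a vector $M$ with $\|M\|\le m\,B[k_0,k_1]$ such that
$$\langle\theta_k,a\rangle=\langle\theta_{k_0},a\rangle+\langle M,a\otimes z_k\rangle\qquad\text{for all }k\in[k_0,k_1],\ a\in\mathbb R^d .$$

*Proof.* The set $\{t+1,\dots,2^{m-1}\}$ is a disjoint union of at most $m$ dyadic intervals. Let $p_t$ be $\sqrt m$ times the indicator vector of this family. Then $\|p_t\|\le m$ and $\langle p_t,z_k\rangle=\mathbf 1\{k>t\}$. Take $M=\sum_{t=k_0}^{k_1-1}(\theta_{t+1}-\theta_t)\otimes p_t$. ∎

**Lemma E.3 (multiplicative concentration).** Let $D\ge1$. Let $Z_k$ and $q_k$ be $\mathcal F_{k+1}$-measurable, with $|Z_k|\le D$ and $0\le q_k\le D$. Suppose that $\mathbb E[Z_k\mid\mathcal F_k]$ and $\mathbb E[Z_k^2\mid\mathcal F_k]$ are both at most $D\,\mathbb E[q_k\mid\mathcal F_k]$. Put $D'=2D+2D(D+1)^2$. Then for any $\gamma>0$, with probability at least $1-e^{-\gamma}$,
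$$\sum_{k\le n}Z_k\le(D+1)\sum_{k\le n}q_k+D'\gamma\qquad\text{for all }n.$$

*Proof.* Let $Y_k=Z_k-(D+1)q_k$. Then $|Y_k|\le D'$, and
$$\mathbb E[Y_k\mid\mathcal F_k]\le-\mathbb E[q_k\mid\mathcal F_k],\qquad\mathbb E[Y_k^2\mid\mathcal F_k]\le D'\,\mathbb E[q_k\mid\mathcal F_k].$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{Y_k/D'}\mid\mathcal F_k]\le1$. Ville's inequality for the supermartingale $\exp(\sum_{k\le n}Y_k/D')$ gives the claim. ∎
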